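# A Short Proof of Asymptotically Exact Negative Guidance via Unconditional Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative guidance keeps the samples of a diffusion model away from an unwanted condition. PU Steering, due to Takagi and Sugiyama, does this with Sequential Monte Carlo and a classifier learned from positive and unlabeled data. Its authors prove asymptotic exactness by combining Feynman–Kac path measures, a cited strong law for particle filters, and an excess-risk analysis of the classifier. We prove the same theorem with one lemma and one compactness argument, using only Hoeffding's inequality and the Borel–Cantelli lemma. The proof follows the sampler's unconditional weights, for which the classifier cancels from every conditional mean. It covers the reference-based and score-based theorems together. Because it never uses independence between the classifier and the particles, it also proves exactness when one particle system does both the training and the sampling.

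## 1 Introduction

Let $P$ be the output law of a pretrained diffusion sampler, and let $\eta(x)$ be the posterior probability that $x$ has an unwanted property $c$. Takagi and Sugiyama [1] pose negative guidance as sampling from

$$
\nu(dx)\;\propto\;(1-\eta(x))^{\lambda}\,P(dx),\qquad \lambda\ge 0. \tag{1}
$$

Their method, PU Steering, estimates $\eta$ by Positive–Unlabeled (PU) learning [2] and uses the estimate to tilt a Sequential Monte Carlo (SMC) sampler. Their main theorem states that the output converges almost surely to $\nu$ when the classifier is trained on an independent auxiliary system.

Each particle of PU Steering carries two weights. The *tilted* weight aims at a law that depends on the classifier, and the *unconditional* weight aims at the marginal of the pretrained sampler. The proof in [1] establishes convergence for the tilted weights and deduces it for the unconditional ones. We reverse this order. The unconditional weights have a fixed target and evolve linearly in conditional mean, so their convergence can be proved directly. The tilt is applied once, at the end.

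**Our contributions.**

- We give a self-contained proof of the main theorem of [1] (Theorem 1 there, formalized in its Appendix C.3) and of its score-based extension (Appendix C.4 there). No limit theorem for particle systems is cited.
- We show that the same proof covers a single self-trained system, with adaptive resampling times and adaptive tempering. Assumptions on the posterior and the hypothesis class are needed only at the final time.

## 2 Existing Convergence Arguments

This section fixes notation, reviews the original proof, and identifies the ideas we borrow.

**Diffusion models.** We treat the pretrained sampler as a Markov chain on spaces $\mathcal X_T,\dots,\mathcal X_0$. It has initial law $p_T$, kernels $K_{t-1}$, and marginals $p_{t-1}=p_tK_{t-1}$, with $P=p_0$. All functions are measurable, $\mu(h)=\int h\,d\mu$, and $\|\cdot\|$ is the supremum norm. The class prior is $\pi=P(\eta)\in(0,1)$. By Bayes' rule, the law $P^+$ of a sample given $c$ satisfies

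$$
\pi P^+(h)=P(\eta h). \tag{2}
$$

**The original proof.** Following analyses of SMC guidance with a known likelihood or reward [3, 4], the proof in [1] identifies the marginals of a tilted Feynman–Kac model and invokes the particle strong law [5, Prop. 11.4]. A ratio transform and a covering argument turn this into a uniform law for the unlabeled sample. The excess PU risk is written as a Kullback–Leibler divergence, and Pinsker's inequality gives $L^1$ convergence of the classifier. Finally, the proof conditions on the auxiliary system, invokes the strong law again, and bounds the plug-in error. We know of no other proof of the theorem.

**Adaptive SMC.** Beskos et al. [6] allow kernels and potentials that depend continuously on summary statistics of the particles. Del Moral et al. [7] analyze adaptive resampling times. Both compare the adaptive algorithm with a limiting non-adaptive one. Our argument needs no such limit, and the intermediate classifiers need not converge.

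**Weighted ensemble.** In weighted ensemble sampling [8], a child receives its parent's weight divided by the parent's expected number of children. Properly weighted samples [9] rest on the same principle. Aristoff [10, Theorem 3 of the arXiv version] shows that this rule produces a martingale even under history-dependent selection. This is the closest antecedent of our Lemma 2, whose two conditional-mean identities are his with an importance ratio added. Applying Hoeffding's inequality conditionally at each step is also standard [11, 12].

**Consistency of minimizers.** We handle the classifier by the classical compactness method of Wald [13], in its subsequence form (see, e.g., [14]).

**Structural limitations.** Starting from the tilted model makes the target of the particle system depend on the training data. The cited strong law then requires a frozen classifier, and separate arguments are needed to recover $P$ and $P^+$. The authors of [1] observe that their ratio transform cancels the tilt whatever the accuracy of the classifier. We perform that cancellation before taking any limit.

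## 3 Proposed Approach: Tracking the Unconditional Weights

Section 3.1 rewrites the sampler with one weight per particle. Sections 3.2 and 3.3 specify the training data in the two settings of [1].

### 3.1 Common Framework

**Admissible systems.** Fix $\varepsilon,\rho\in(0,1]$. An *admissible system* of size $M$ starts from i.i.d. particles $x^1,\dots,x^M\sim p_T$ with weights $w^j=1$, and applies Algorithm 1 for $t=T,\dots,1$.

> **Algorithm 1: one step ($t\to t-1$).**
>
> 1. *Select.* Choose a tilt $\omega_t:\mathcal X_t\to[\varepsilon,1]$, and put $u^j=w^j\omega_t(x^j)$ and $\bar u=\frac1M\sum_j u^j$. Choose whether to resample, which is allowed only if $\bar u>0$. To resample, draw independent ancestors with $\Pr(a(j)=i)=u^i/(M\bar u)$, and replace each $(x^j,w^j)$ by $\bigl(x^{a(j)},\,\bar u/\omega_t(x^{a(j)})\bigr)$.
> 2. *Move.* Choose a Markov kernel $Q$ such that $K_{t-1}(x,dy)=r(x,y)\,Q(x,dy)$ with $0\le r\le1/\rho$. Draw $y^j\sim Q(x^j,\cdot)$ independently, and replace each $(x^j,w^j)$ by $\bigl(y^j,\,w^jr(x^j,y^j)\bigr)$.

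Every choice may depend measurably on the *history*, meaning all earlier draws, including any training data. The draws have the stated laws conditionally on the history. The system returns

$$
\widehat P_M=\frac{\sum_j w^j\delta_{x^j}}{\sum_j w^j},
$$

or $\delta_{x^1}$ if all weights vanish. Runs of different sizes share $\varepsilon$ and $\rho$ and may be coupled in any way.

**PU Steering is admissible.** Fix $\delta\in(0,\tfrac12]$ and let $\operatorname{clip}(v)=\min\{1-\delta,\max\{v,\delta\}\}$. The sampler analyzed in [1] uses classifiers $f_t$ and tilts

$$
\omega_t=(1-\operatorname{clip}f_t)^{\lambda_t}\in[\delta^\lambda,1],\qquad 0=\lambda_T\le\dots\le\lambda_0=\lambda .
$$

Its proposals are mixtures $Q=(1-\rho)\widetilde Q+\rho K_{t-1}$ with $\widetilde Q$ arbitrary, so we may take $r\le1/\rho$.

Its weights $w_q$ (tilted) and $w_\emptyset$ (unconditional) start at $1$. A move from $x$ to $y$ multiplies them by $r\,\omega_{t-1}(y)/\omega_t(x)$ and by $r$, respectively. Multinomial resampling draws ancestors in proportion to $w_q$ and replaces $(w_q,w_\emptyset)$ by $(1,w_\emptyset/w_q)$. Both operations preserve the relation

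$$
w_q=w_\emptyset\,\omega_t(x). \tag{3}
$$

Hence resampling selects in proportion to $w_\emptyset\omega_t$ and resets $w_\emptyset$ to $1/\omega_t$. Algorithm 1 differs only by the factor $\bar u$. This factor is common to all particles, so it changes no normalized weight, ancestor probability, or effective sample size (ESS).

**Classifier and output.** Let

$$
\ell(z)=\log(1+e^z),\qquad \sigma=\ell',\qquad \psi(z)=(1-\operatorname{clip}\sigma(z))^\lambda .
$$

Both $\ell$ and $\psi$ are Lipschitz, and $\delta^\lambda\le\psi\le1$. Let $U$ and $V$ be probability measures representing the unlabeled and positive data. The final classifier is $f_0=\sigma(\hat g)$, where $\hat g$ minimizes the logistic PU risk over a class $\mathcal G$:

$$
\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\;\bigl\{U(\ell(g))-\pi V(g)\bigr\}. \tag{4}
$$

As in [1], a measurable minimizer is assumed to exist. By (3), the $w_q$-weighted average of a bounded function $\varphi$ is $F(\widehat P_M,\hat g)$, where

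$$
F(\mu,g):=\frac{\mu(\varphi\,\psi(g))}{\mu(\psi(g))}. \tag{5}
$$

### 3.2 Reference-Based Setting

Here $V=V_N$ is the empirical measure of $N$ i.i.d. references from $P^+$. We consider two sources of unlabeled data.

**Auxiliary system.** For each $M'$, let $U_{M'}$ be the output of an admissible system of size $M'$, and let $\hat g_{M',N}$ solve (4) for $(U_{M'},V_N)$. For each $(M',N)$ and each $M$, an admissible main system returns $\widehat P_{M\mid M',N}$. The estimate is

$$
\widehat\nu^{\,M\mid M',N}(\varphi)=F\bigl(\widehat P_{M\mid M',N},\,\hat g_{M',N}\bigr).
$$

This includes both auxiliary constructions of [1]. The first tilts by the clipped true posteriors and uses unlabeled weights $w_q/\omega_0$, which equal $w_\emptyset$ by (3). The second simulates the pretrained sampler directly, which is the case $Q=K_{t-1}$ without resampling.

**Single system.** Let $N=N(M)\to\infty$ at any rate, and let $\hat g_M$ solve (4) for $(\widehat P_M,V_{N(M)})$. The estimate is $\widehat\nu^{\,M}(\varphi)=F(\widehat P_M,\hat g_M)$. The algorithm of [1] reuses its particles in this way, but the theorem of [1] does not cover this reuse.

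### 3.3 Score-Based Setting

Here the positives come from the unlabeled particles. The theorem in [1, Appendix C.4] gives them weights proportional to $w_q\eta/\omega_0$. By (3), this means

$$
V(h)=U(\eta h)/U(\eta). \tag{6}
$$

The proposal there has the conditional reverse kernel as a third mixture component. It still dominates a fixed positive multiple of $K_{t-1}$, so the system is admissible.

## 4 Theoretical Analysis

We outline the argument here. Appendix B contains the formal statements and complete proofs.

**Assumptions.**

- **(B1)** Some $g^\star\in\mathcal G$ satisfies $\sigma(g^\star)=\eta$, $P$-a.e.
- **(B2)** $\delta\le\eta\le1-\delta$, $P$-a.e.
- **(B3)** $\mathcal G$ consists of bounded functions and is totally bounded in the supremum norm.

These follow from (A3), (A4) and (A5) of [1], taken at $t=0$. We do not use the remaining assumption (A1) of [1], or any of these assumptions at $t>0$.

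**Reference-based setting.** Selection preserves the weighted particle average in conditional mean, and a move applies $K_{t-1}$ to it. Since the weights are bounded, Hoeffding's inequality gives $\widehat P_M(h)\to P(h)$ for every admissible system (Lemma 2). By (B3), any sequence of fitted logits has a uniformly convergent subsequence. The limit has population risk no larger than that of $g^\star$, so it equals $g^\star$ almost everywhere. Substituting it into (5) gives the target.

**Theorem 1** (Asymptotic exactness, informal version of Theorem 3). *Under (B1)–(B3), for every bounded $\varphi$, almost surely,*

$$
\lim_{M',N\to\infty}\,\lim_{M\to\infty}\widehat\nu^{\,M\mid M',N}(\varphi)=\nu(\varphi)
\qquad\text{and}\qquad
\lim_{M\to\infty}\widehat\nu^{\,M}(\varphi)=\nu(\varphi).
$$

The first limit is the main theorem of [1]. The second is its single-system counterpart.

**Extension to score-based setting.** The references enter the proof only through $V(h)\to P^+(h)$ for each fixed $h$. The measure (6) also has this property, so the same proof applies (Corollary 4).

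## 5 Limitations and Future Work

**Scope of the theorem.** Like [1], we assume clipped classifiers, bounded proposal ratios, multinomial resampling, and exact minimization at the final time. Unmixed Gaussian proposals and the approximations in the image experiments of [1] are not covered. The compactness argument gives no rate.

**Score-based weights.** The positive weights (6) are those of the formal theorem in [1], and they involve $\eta$. The algorithm of [1] instead computes positive weights by a recursion along each path. Those weights can be unbounded after resampling, and we make no claim about them.

## 6 Conclusion

In terms of its unconditional weights, PU Steering is an importance sampler for the pretrained model. The intermediate classifiers only decide where particles are placed. Exactness therefore reduces to one elementary strong law and the identification of a subsequential limit.

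## A Extended Preliminaries

Hoeffding's inequality [15] states that the average $A_M$ of $M$ independent variables in $[-b,b]$ satisfies

$$
\Pr\bigl(|A_M-\mathbb EA_M|>s\bigr)\le2e^{-Ms^2/(2b^2)},\qquad s>0.
$$

Suppose instead that, for each $M$, the variables are conditionally independent given a $\sigma$-field $\mathcal F_M$, with $b$ a constant independent of $M$. Applying the inequality conditionally and taking expectations gives the same bound for $A_M-\mathbb E[A_M\mid\mathcal F_M]$. The bound is summable in $M$, so the Borel–Cantelli lemma gives

$$
A_M-\mathbb E[A_M\mid\mathcal F_M]\longrightarrow0\quad\text{a.s.} \tag{7}
$$

This holds for any dependence between different values of $M$.

## B Proof and Technical Detail

### B.1 Convergence of the Unconditional Weights

**Lemma 2** (Strong law for admissible systems). *For any admissible systems of sizes $M=1,2,\dots$ and any bounded $h$, we have $\widehat P_M(h)\to P(h)$ almost surely.*

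*Proof.* A selection multiplies the largest weight by at most $1/\varepsilon$, and a move multiplies it by at most $1/\rho$. So all weights lie in $[0,(\varepsilon\rho)^{-T}]$.

Let $S_t(h)$ and $S_t'(h)$ be the values of $\frac1M\sum_jw^jh(x^j)$ at time $t$, before and after selection. If the system does not resample, then $S_t'=S_t$. If it does, the tilt cancels:

$$
\mathbb E[S_t'(h)\mid\text{history}]
=\sum_i\frac{w^i\omega_t(x^i)}{M\bar u}\cdot\frac{\bar u}{\omega_t(x^i)}\,h(x^i)
=S_t(h).
$$

In the move, the proposal cancels:

$$
\mathbb E[S_{t-1}(h)\mid\text{history}]
=\frac1M\sum_jw^j\!\int h(y)\,r(x^j,y)\,Q(x^j,dy)
=S_t'(K_{t-1}h).
$$

In both cases the new average has bounded, conditionally independent summands. Applying (7) to the move with $h$, and to the selection with $K_{t-1}h$, gives

$$
S_{t-1}(h)-S_t(K_{t-1}h)\longrightarrow0\quad\text{a.s.}
$$

The initial particles are i.i.d., so (7) also gives $S_T(h)\to p_T(h)$ a.s. Since $p_t(K_{t-1}h)=p_{t-1}(h)$, downward induction on $t$ yields $S_0(h)\to P(h)$ a.s. for every bounded $h$. In particular $S_0(1)\to1$. Hence $\widehat P_M(h)=S_0(h)/S_0(1)$ for all large $M$, and this tends to $P(h)$. ∎

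### B.2 Asymptotic Exactness with Learned Classifiers

**Theorem 3** (Asymptotic exactness, reference-based setting). *Assume (B1)–(B3), and let $\varphi:\mathcal X_0\to\mathbb R$ be bounded and measurable. The estimates of Section 3.2 satisfy, almost surely,*

*(a)* $\displaystyle\lim_{M',N\to\infty}\lim_{M\to\infty}\widehat\nu^{\,M\mid M',N}(\varphi)=\nu(\varphi)$ *with an auxiliary system;*

*(b)* $\displaystyle\lim_{M\to\infty}\widehat\nu^{\,M}(\varphi)=\nu(\varphi)$ *with a single system.*

*Proof.* **Step 1: A common null set.** By Lemma 2, and by (7) for the references, each of the countably many limits

$$
V_N\to P^+,\qquad U_{M'}\to P,\qquad \widehat P_M\to P,\qquad \widehat P_{M\mid M',N}\to P\ \ (M',N\text{ fixed})
$$

holds almost surely on any fixed bounded function. Since $\ell$ and $\psi$ are Lipschitz, the class

$$
\mathcal H=\{g,\ \ell(g),\ \psi(g),\ \varphi\,\psi(g)\;:\;g\in\mathcal G\}
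$$

is totally bounded, so it has a countable dense subset $\mathcal D$. Almost surely, all the limits above hold on all of $\mathcal D$. Fix such an outcome. The rest of the proof is deterministic.

Let $\mu_k\to\mu$ be any of these limits, taken along sizes tending to infinity. Then

$$
\mu_k(h_k)\to\mu(h)\qquad\text{whenever }h_k\in\mathcal H\text{ and }\|h_k-h\|\to0. \tag{8}
$$

Indeed, $\mu_k$ and $\mu$ are probability measures, so for $h'\in\mathcal D$,

$$
|\mu_k(h_k)-\mu(h)|\le\|h_k-h\|+2\|h-h'\|+|\mu_k(h')-\mu(h')|.
$$

The first and last terms tend to zero, and the choice of $h'$ makes the middle term arbitrarily small.

**Step 2: Identification of the limiting classifier.** Take any sequence of training sizes tending to infinity, namely $(M'_k,N_k)$ in (a) or $M_k$ in (b). Write $U_k,V_k,\hat g_k$ for the corresponding objects in (4). By (B3), we may pass to a subsequence along which $\hat g_k$ converges uniformly to a bounded function $g$. Since $g^\star\in\mathcal G$,

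$$
U_k(\ell(\hat g_k))-\pi V_k(\hat g_k)\;\le\;U_k(\ell(g^\star))-\pi V_k(g^\star).
$$

Letting $k\to\infty$ and using (8) and (2), we obtain

$$
P\bigl(\ell(g)-\eta g\bigr)\;\le\;P\bigl(\ell(g^\star)-\eta g^\star\bigr). \tag{9}
$$

By (B1), for $P$-a.e. $x$ the function $z\mapsto\ell(z)-\eta(x)z$ has derivative $\sigma(z)-\sigma(g^\star(x))$. As $\sigma$ is strictly increasing, its unique minimizer is $g^\star(x)$. Thus (9) forces $g=g^\star$, $P$-a.e. By (B2), it follows that $\psi(g)=(1-\eta)^\lambda$, $P$-a.e., and therefore $F(P,g)=\nu(\varphi)$.

**Step 3: Conclusion.** The denominator in (5) is at least $\delta^\lambda$, so we may take limits in the numerator and denominator separately.

In (a), apply (8) with constant $h_k$. This shows that the inner limit exists for every $(M',N)$ and equals $F(P,\hat g_{M',N})$. Along the subsequence of Step 2, uniform convergence gives $F(P,\hat g_k)\to F(P,g)=\nu(\varphi)$.

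In (b), (8) gives $F(\widehat P_{M_k},\hat g_k)\to F(P,g)=\nu(\varphi)$ along that subsequence.

In both cases, every sequence of sizes tending to infinity has a subsequence along which the limit is $\nu(\varphi)$. Hence the full limit exists and equals $\nu(\varphi)$. ∎

*Remark.* Admissibility allows ESS-triggered resampling, any adaptive schedule in $[0,\lambda]$ ending at $\lambda_0=\lambda$, and arbitrary clipped classifiers at $t>0$. The theorem also survives a final multinomial resampling at $t=0$, because by (7) this changes the estimate by a term that tends to zero almost surely.

### B.3 Extension to the Score-Based Setting

**Corollary 4** (Asymptotic exactness, score-based setting). *Assume (B1)–(B3), and use the positive measure (6) in place of $V_N$. Then both parts of Theorem 3 hold, with the index $N$ removed.*

*Proof.* For bounded $h$, Lemma 2 and (2) give

$$
V(h)=\frac{U(\eta h)}{U(\eta)}\longrightarrow\frac{P(\eta h)}{\pi}=P^+(h)\quad\text{a.s.},
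$$

with $U(\eta)>0$ for all large sizes. This convergence is the only property of the probability measures $V_N$ used in the proof of Theorem 3. ∎
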